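\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\gap}{\overline{\Delta}_{\ell,\epsilon}}

\title{A Short Analysis of UGapE-MCTS by Overlapping Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
UGapE-MCTS identifies a near-optimal move in a game tree by sampling the random payoffs at its leaves. We give a short, self-contained proof of the sample complexity theorem of Kaufmann and Koolen for this algorithm, with the same exploration function and the same constants. Until the algorithm stops, the confidence intervals of its two candidate moves intersect. Every gap in the theorem therefore fits inside one interval, at most twice as wide as the confidence interval of the sampled leaf. This replaces the original case analysis. We also prove the required deviation inequality directly, and correct an iterated logarithm that makes the published formula false for gaps close to one.
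\end{abstract}

\section{Introduction}

Two players take turns in a zero-sum game, and the first has to choose an opening move. In Monte-Carlo Tree Search (MCTS), positions at the frontier of the search are assessed through random play-outs, and the cost of a decision is the number of play-outs it takes. The main theorem of Kaufmann and Koolen \cite{KK17} bounds this number for their algorithm UGapE-MCTS, on trees of any depth. The purpose of this paper is to simplify its proof.

\subsection{The model}

Let $\cT$ be a finite tree with root $s_0$ and set of leaves $\cL$, and write $\cC(s)$ for the children of $s$. Every internal node is labeled MAX or MIN. The root is a MAX node with at least two children. Successive draws from a leaf $\ell$ are i.i.d.\ in $[0,1]$, with unknown mean $\mu_\ell$. The \emph{values} of the nodes are given by $V_\ell=\mu_\ell$ at the leaves and
\begin{equation}\label{eq:minimax}
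V_s=\max_{c\in\cC(s)}V_c \ \text{ at a MAX node},\qquad
V_s=\min_{c\in\cC(s)}V_c \ \text{ at a MIN node}.
\end{equation}
Let $s^*$ and $s_2^*$ be two distinct children of the root with the largest and second largest values, so that $V_{s^*}=V_{s_0}$. An algorithm draws from one leaf per round, stops after $\tau$ rounds, and recommends a move $\hat s_\tau\in\cC(s_0)$. It should lose at most $\epsilon$ against $s^*$, except with probability $\delta$, while keeping $\tau$ small.

\paragraph{Related work.}
For trees of depth one this is fixed-confidence best arm identification, for which LUCB \cite{KTAS12} and UGapE \cite{GGL12} are standard algorithms. Game trees were treated by elimination in \cite{THT14}, and at depth two in \cite{GKK16}. Kaufmann and Koolen \cite{KK17} and, independently, Huang et al.\ \cite{HASM17} propagate confidence intervals through trees of any depth. Jonsson et al.\ \cite{JKM20} adapt UGapE-MCTS to Markov decision processes. Recent work considers a fixed budget \cite{LNJ26} and oracles of two fidelities \cite{CC26}. The only earlier proof that we know of the theorem considered here is the one in \cite{KK17}.

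\paragraph{Our contribution.}
We derive the theorem from three short lemmas. The central one bounds the accuracy, the gap at the root and all the gaps along the sampled path in a single step. It never asks which candidate was selected, or whether that candidate is optimal. The other two establish the validity of the confidence intervals and solve the resulting inequality for the number of draws. The only outside results used are Hoeffding's lemma and Ville's inequality, both stated in Appendix~\ref{app:ci}.

\section{The UGapE-MCTS algorithm}

Everything in this section comes from \cite{KK17}. Ties may be broken arbitrarily.

\subsection{Confidence intervals and representative nodes}

Let $N_\ell(t)$ be the number of draws from $\ell$ in the first $t$ rounds, and $\hat\mu_\ell(t)$ their average. Given an \emph{exploration function} $\beta$, the leaf receives the interval $\cI_\ell(t)=[L_\ell(t),U_\ell(t)]$ with endpoints
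\[
\hat\mu_\ell(t)\pm\sqrt{\frac{\beta(N_\ell(t))}{2N_\ell(t)}}.
\]
We read this as the whole real line when $N_\ell(t)=0$. (Using $[0,1]$ instead, or starting with one draw per leaf, does not affect the proof.) Applying the recursion \eqref{eq:minimax} separately to the lower and the upper endpoints defines $\cI_s(t)=[L_s(t),U_s(t)]$ at every node. Since $\max$ and $\min$ are monotone,
\begin{equation}\label{eq:valid}
\mu_\ell\in\cI_\ell(t)\ \text{ for all }\ell\in\cL
\quad\Longrightarrow\quad
V_s\in\cI_s(t)\ \text{ for all }s\in\cT .
\end{equation}

The \emph{representative child} of a MAX node is a child with the largest upper endpoint. That of a MIN node is a child with the smallest lower endpoint. Following representative children from $s$ leads to its \emph{representative leaf} $\ell_s(t)$. A MAX node has the same upper endpoint as its representative child, and a lower endpoint at least as large. The situation at a MIN node is symmetric. So intervals can only grow along this descent, and
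\begin{equation}\label{eq:nested}
\cI_s(t)\subseteq\cI_{\ell_s(t)}(t)\qquad\text{for all }s\in\cT.
\end{equation}

\subsection{Sampling, stopping and recommendation}

After $t$ rounds, each move $s\in\cC(s_0)$ has the index
\[
B_s(t)=\max_{s'\in\cC(s_0)\setminus\{s\}}U_{s'}(t)-L_s(t).
\]
The \emph{leader} $b_t$ is a move with the smallest index. The \emph{challenger} $c_t$ has the largest upper endpoint among the other moves, so that $B_{b_t}(t)=U_{c_t}(t)-L_{b_t}(t)$. If $U_{c_t}(t)-L_{b_t}(t)<\epsilon$, the algorithm stops, with $\tau=t$ and $\hat s_\tau=b_t$. Otherwise it selects the candidate $R_{t+1}\in\{b_t,c_t\}$ with the wider interval, and in round $t+1$ draws from the leaf $\ell_{R_{t+1}}(t)$.

\section{Analysis of UGapE-MCTS}

We first fix the exploration function, then state the theorem and compare it with earlier work. The proof follows in Section~\ref{sec:proof}.

\subsection{Validity of the confidence intervals}

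Throughout, $0<\delta\le\min(1,0.1|\cL|)$ and $\beta$ is the function used in \cite{KK17}:
\begin{equation}\label{eq:beta}
\beta(n)=C+\tfrac32\ln(1+\ln n),\qquad
C=\ln\frac{|\cL|}{\delta}+3\ln\ln\frac{|\cL|}{\delta}.
\end{equation}
Note that $C\ge\ln10+3\ln\ln10>9/2$. The next lemma, proved in Appendix~\ref{app:ci}, is the only probabilistic step.

\begin{lemma}\label{lem:ci}
The event $\cE=\{\mu_\ell\in\cI_\ell(t)\text{ for all }\ell\in\cL\text{ and all }t\}$ has probability larger than $1-\delta$.
\end{lemma}

\subsection{Complexity term and sample complexity guarantees}

Let $\Delta_*=V_{s^*}-V_{s_2^*}$. For a leaf $\ell$ reached by the path $s_0,s_1,\dots,s_D=\ell$, let
\[
\Delta_\ell=\max_{1\le k\le D}|V_{s_k}-V_{s_{k-1}}|,\qquad
\gap=\Delta_\ell\vee\Delta_*\vee\epsilon,\qquad
a_\ell=\frac{8}{\gap^2}.
\]
The complexity term is $H^*_\epsilon(\bm\mu)=\sum_{\ell}1/\gap^2$. We take $0\le\epsilon\le1$ and $\Delta_*\vee\epsilon>0$, since otherwise the bound of \cite{KK17} is undefined or infinite. In particular $8\le a_\ell<\infty$.

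\begin{theorem}\label{thm:main}
Let $0<\delta\le\min(1,0.1|\cL|)$ and run UGapE-MCTS with the exploration function \eqref{eq:beta}. With probability larger than $1-\delta$, all of the following hold. The algorithm stops. Its recommendation satisfies $V_{s^*}-V_{\hat s_\tau}<\epsilon$ if $\epsilon>0$, and $\hat s_\tau=s^*$ if $\epsilon=0$. Every leaf satisfies
\begin{equation}\label{eq:leaf}
N_\ell(\tau)\le m_\ell:=a_\ell\left(C+\tfrac32\ln\ln(ea_\ell C)+\tfrac13\right),
\end{equation}
and consequently
\begin{equation}\label{eq:total}
\begin{split}
\tau\le{}&8H^*_\epsilon(\bm\mu)\ln\frac{|\cL|}{\delta}
+\sum_{\ell\in\cL}\frac{16}{\gap^2}\ln\ln\Biggl(e\vee\frac1{\gap^2}\Biggr)\\
&+8H^*_\epsilon(\bm\mu)\left[3\ln\ln\frac{|\cL|}{\delta}
+2\ln\ln\left(8e\ln\frac{|\cL|}{\delta}+24e\ln\ln\frac{|\cL|}{\delta}\right)\right].
\end{split}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:statement}
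The statement in \cite{KK17} has an additional $+1$ in \eqref{eq:total}, and it needs two corrections. First, it asserts $V_{s^*}-V_{\hat s_\tau}<\epsilon$ also for $\epsilon=0$, where this is impossible.

Second, it omits the truncation ``$e\,\vee$''. This makes no difference for leaves with $\gap\le e^{-1/2}$, but the untruncated formula is false in general. Take a root with two Bernoulli leaves of means $(1\pm\Delta)/2$, and $\epsilon=\delta=0.1$. As $\Delta\uparrow1$, the untruncated bound tends to $-\infty$.

The truncation gives up nothing that the calculation in \cite{KK17} supports. That calculation arrives at $1+\sum_\ell a_\ell\bigl(C+2\ln\ln(ea_\ell C)\bigr)$, which exceeds $\sum_\ell m_\ell$ for \emph{all} values of the gaps, because $\ln\ln(ea_\ell C)>1$. It then replaces $\ln(y+z)$ by $\ln y+\ln z$, with $y=\ln(1/\gap^2)$ and $z=\ln(8eC)$. This replacement fails whenever $y\le1$, hence on every leaf where the truncation acts.
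\end{remark}

\subsection{Comparison with previous work}

We keep the outline of \cite{KK17}: on $\cE$, a leaf is drawn only while its interval is wide, which limits its number of draws. Lemma~\ref{lem:key} below is their key inequality, and the main simplification is in its proof. In \cite{KK17}, after the nesting property \eqref{eq:nested}, one lemma treats the gaps below depth one. A second orders the endpoints of the two candidates according to which one is selected. A third treats $\epsilon$ in two cases and the root gaps in four, according to the selected candidate and the position of $s^*$. Here one interval does the work of all three lemmas.

The remaining two steps are also direct. To solve for the number of draws, \cite{KK17} guesses an upper bound and verifies it by substitution, whereas we take logarithms once. This leaves room for the last draw from each leaf, which the count in \cite{KK17} omits. For the validity of the intervals, \cite{KK17} quotes a one-sided inequality of \cite{KCG16} at level $\delta/|\cL|$. As written, the union bound over both sides then gives $2\delta$. Appendix~\ref{app:ci} obtains $\delta$ with the same $\beta$.

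Several ingredients are borrowed. Nesting also underlies \cite{HASM17}, whose algorithm has a different leader and makes two draws per round. Its analysis follows LUCB in showing that some candidate's interval contains the threshold $(V_{s^*}+V_{s_2^*})/2$. Comparing the indices of the leader and the challenger goes back to \cite{GGL12}. Bounding root gaps by twice the width of the action selected by UGapE is a step in both \cite{KK17} and \cite{JKM20}, the closest precursors of our argument. Bounding a gap through two overlapping intervals is familiar from elimination algorithms, where overlap holds by construction; see for instance \cite{XMD21}. Finally, Appendix~\ref{app:ci} is an instance of the classical peeling, or stitching, method \cite{KCG16,HRMS21}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The key inequality is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
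On $\cE$, if $t<\tau$, the leaf $\ell$ is drawn in round $t+1$, and $n=N_\ell(t)\ge1$, then $n\le a_\ell\,\beta(n)$.
\end{lemma}

The reason is that the interval of $\ell$ meets the interval of the candidate that was not selected, and is at least as wide. Their union contains every number that enters the definition of $\gap$. The next lemma, proved in Appendix~\ref{app:invert}, makes the inequality explicit.

\begin{lemma}\label{lem:invert}
If $1\le n\le a_\ell\,\beta(n)$, then $n+1\le m_\ell$.
\end{lemma}

By Lemma~\ref{lem:ci} it suffices to work on $\cE$. By Lemmas~\ref{lem:key} and~\ref{lem:invert}, and since $m_\ell\ge1$, no draw takes the count of a leaf $\ell$ above $m_\ell$. So the algorithm stops and \eqref{eq:leaf} holds. At time $\tau$, the stopping rule and \eqref{eq:valid} give, for every move $s\ne\hat s_\tau$,
\[
V_s\le U_{c_\tau}(\tau)<L_{b_\tau}(\tau)+\epsilon\le V_{\hat s_\tau}+\epsilon .
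\]
This proves the claims about the recommendation.

To pass from \eqref{eq:leaf} to \eqref{eq:total}, put $y=\ln(e\vee1/\gap^2)\ge1$ and $z=\ln(8eC)\ge\ln(36e)>9/2$. Then $\ln(ea_\ell C)\le y+z\le(1+\frac29)yz$. Since $\ln(yz)>4/3$,
\[
\tfrac32\ln\ln(ea_\ell C)+\tfrac13\ \le\ \tfrac32\ln(yz)+\tfrac23\ \le\ 2\ln y+2\ln z .
\]
Thus $m_\ell\le a_\ell(C+2\ln y+2\ln z)$, and summing over the leaves gives \eqref{eq:total}. \qed

\section{Extensions and discussion}

The proof of Lemma~\ref{lem:key} bounds the distance between any two of $V_{s_0},\dots,V_{s_D},V_{s_2^*}$. Theorem~\ref{thm:main} therefore holds with $\Delta_\ell\vee\Delta_*$ replaced by the diameter of this set. A refinement of this kind appears in \cite{HASM17}, and is anticipated for UGapE-MCTS in a footnote of \cite{KK17}.

The definition of the leader is used only to ensure that its interval does not lie entirely below that of the challenger. The theorem thus holds for every rule with this property. Examples are taking as leader the move with the largest lower endpoint (the choice made in \cite{HASM17}), the largest upper endpoint, or the largest midpoint.

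\paragraph{Future directions.}
The second algorithm of \cite{KK17}, LUCB-MCTS, ranks moves by the empirical means of their representative leaves. Such a mean need not belong to the interval of the move, so the property above can fail. The guarantee in \cite{KK17} is for a variant with two draws per round, and our argument does not settle the version with one draw.

\appendix

\section{Confidence intervals: proof of Lemma~\ref{lem:ci}}\label{app:ci}

Fix a leaf $\ell$, generate its draws $X_1,X_2,\dots$ in advance, and let $S_n=\sum_{i\le n}(X_i-\mu_\ell)$. Its interval can miss $\mu_\ell$ only if $|S_n|>\sqrt{n\beta(n)/2}$ for some $n\ge1$.

Hoeffding's lemma \cite{H63} states that $\bE\,e^{\lambda(X-\bE X)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Hence, for $q>0$, $M_n=e^{8q(S_n-qn)}$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality \cite{V39} states that any such process satisfies $\bP(\exists n:M_n\ge v)\le1/v$ for $v>0$. So, for $p,q>0$,
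\begin{equation}\label{eq:line}
\bP\bigl(\exists n:\ S_n\ge q(p+n)\bigr)\le e^{-8pq^2},
\end{equation}
and the same holds for $-S_n$.

Let $x=\ln(|\cL|/\delta)>2.3$ and $\theta=1/(2x)$. For $k=0,1,\dots$, let block $k$ consist of the $n$ with $4k\theta\le\ln n<4(k+1)\theta$, and put $p=e^{(4k+2)\theta}$. On this block,
\[
\beta(n)\ge\beta_k:=C+\tfrac32\ln(1+2k/x)
\qquad\text{and}\qquad
\frac{p+n}{2\sqrt{pn}}=\cosh\Bigl(\tfrac12\ln\frac np\Bigr)\le\cosh\theta .
\]
Therefore $\sqrt{n\beta(n)/2}\ge q(p+n)$ on the block, with $q=\sqrt{\beta_k/(8p)}/\cosh\theta$. The exponent in \eqref{eq:line} satisfies
\[
8pq^2=(1-\tanh^2\theta)\,\beta_k\ \ge\ (1-\theta^2)\,\beta_k\ \ge\ C-\tfrac14+\tfrac75\ln(1+2k/x),
\]
because $C=x+3\ln x\le(1+3/e)x\le x^2$ and $\theta^2\le1/15$. Sum over both signs and all blocks, and bound the terms with $k\ge1$ by an integral. The interval of $\ell$ ever misses $\mu_\ell$ with probability at most
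\[
2e^{1/4-C}\sum_{k\ge0}(1+2k/x)^{-7/5}
\ \le\ 2e^{1/4-C}\Bigl(1+\frac{5x}4\Bigr)
\ =\ \frac{2e^{1/4}(1+5x/4)}{x^3}\cdot\frac{\delta}{|\cL|}.
\]
The first factor on the right decreases in $x$ and is below $10/12$ at $x=2.3$. A union bound over the leaves completes the proof. \qed

\section{Overlapping intervals: proof of Lemma~\ref{lem:key}}\label{app:key}

We drop the time index. Let $R\in\{b,c\}$ be the selected candidate, $R'$ the other one, and $w=\sqrt{2\beta(n)/n}$ the width of $\cI_\ell$. Every node $s$ on the path from $R$ to $\ell$ has $\ell$ as its representative leaf, so \eqref{eq:valid} and \eqref{eq:nested} give $V_s\in\cI_s\subseteq\cI_\ell$. In particular $\cI_R$ has width at most $w$, and by the choice of $R$ so does $\cI_{R'}$.

The intervals $\cI_b$ and $\cI_c$ intersect. Indeed, $\cI_c$ is not entirely below $\cI_b$, since $U_c-L_b\ge\epsilon\ge0$ before stopping. If it were entirely above, $U_c$ would be the largest upper endpoint of all the moves. Then $B_c\le U_c-L_c<U_c-L_b=B_b$, contrary to the choice of $b$.

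Hence $\cJ=\cI_\ell\cup\cI_{R'}$ is an interval of width at most $2w$ that contains $\cI_b$ and $\cI_c$. It contains the values on the path from $R$ to $\ell$. It also contains $V_{s_2^*}$ and $V_{s^*}=V_{s_0}$, because
\[
\min(V_b,V_c)\le V_{s_2^*}\le V_{s^*}\le\max(U_b,U_c)
\]
and both ends of this chain lie in $\cJ$. So each of $\Delta_\ell$, $\Delta_*$ and $U_c-L_b$ is a distance between two points of $\cJ$, and the last of these is at least $\epsilon$. It follows that $\gap^2\le4w^2=8\beta(n)/n$. \qed

\section{Inverting the bound: proof of Lemma~\ref{lem:invert}}\label{app:invert}

Put $r=1+\ln n\ge1$ and $u=\ln(ea_\ell C)$. As $C\ge9/2$, the hypothesis gives $n\le a_\ell C(1+\frac13\ln r)$. Taking logarithms and using $\ln r\le r/e\le 3r/8$,
\[
r\le u+\tfrac13\ln r\le u+\tfrac18r,\qquad\text{so}\qquad r\le\tfrac87u .
\]
Substituting this into the hypothesis and using $1\le a_\ell/8$,
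\[
n+1\le a_\ell\left(C+\tfrac32\ln u+\tfrac32\ln\tfrac87+\tfrac18\right).
\]
Since $\frac32\ln\frac87+\frac18<0.33$, the right-hand side is at most $m_\ell$. \qed

\end{document}
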